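# Total variation limit laws for linear, logistic and Cox regression with overlapped group penalties and a nearly linear number of biomarkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma et al. (2019) select prognostic and predictive biomarkers with an overlapped group penalty. They derive the weak limit of their estimator in the Gaussian linear model with a fixed number $d$ of biomarkers, and leave open both growing $d$ and the logistic and Cox models. We treat both questions for Gaussian biomarkers with arbitrary covariance. In all three models, for general convex penalties and $d=O(n^\varrho)$ with any $\varrho<1$, the whole estimator is close in total variation to the minimizer of a penalized Gaussian quadratic. This quadratic differs from the classical one through at most eight deterministic scalars. The correction can be omitted when $d=o(n^{2/3})$ in the linear model and when $d=o(n^{1/2})$ in the logistic and Cox models. None of the three exponents can be increased.

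## 1 Introduction

In a randomized trial, a prognostic biomarker enters a regression model through a main effect $\beta_j$, and a predictive biomarker through an interaction $\gamma_j$ with treatment. Subgroups of patients are defined from the interactions that the fitted model retains. To keep each interaction together with its main effect, Ma et al. (2019) use the penalty

$$\Omega=\sum_{j=1}^d\big\{\lambda_1|(\beta_j,\gamma_j)|+\lambda_2|(\beta_j,\gamma_j)|^2+\lambda_3|\gamma_j|\big\}.\tag{1.1}$$

Their Theorem 1, modeled on Knight and Fu (2000), gives the weak limit of the estimator in the Gaussian linear model when $d$ is fixed and $\lambda_l=O(\sqrt n)$. The remark after it asks for $d\to\infty$ and leaves the logistic and Cox models unproved. Weak convergence is also too coarse for selection, because it does not determine the probability that a coefficient is exactly zero.

In fixed dimension, Hejný et al. (2025) extend the Knight–Fu limit to general losses and prove convergence of selection patterns for polyhedral penalties. In growing dimension, Bellec and Kuchibhotla (2019) approximate penalized linear and logistic estimators by minimizers of quadratics. Their error bounds are $o(n^{-1/2})$ only when the effective dimension is $o(n^{1/2})$. Bradic et al. (2011) obtain normal limits for contrasts in the Cox model with $o(n^{1/3})$ nonzero coefficients, and Gauss and Nagler (2024) treat finite-dimensional projections for general estimating equations. For the whole unpenalized estimator in a generalized linear model, Choudhury and Das (2026) prove Gaussian approximation over convex sets when $d=o(n^{2/5})$ and over balls when $d=o(n^{1/2})$. These papers allow more general designs than ours.

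For Gaussian designs with $d$ proportional to $n$, penalized estimators are described by state evolution equations. See Sur and Candès (2019) and Salehi et al. (2019) for logistic regression, and Celentano et al. (2023) for the Lasso. For the Cox model, Zhang et al. (2022) derive such equations without a penalty under a convergence assumption, and Massa and Coolen (2024) derive them with a penalty by the replica method. These results concern averages over coordinates, concentration of Lipschitz statistics, or a fixed number of coordinates. They do not give the joint law of all the coefficients.

We prove that state evolution gives the joint law in total variation when $d=O(n^\varrho)$ with $\varrho<1$ (Theorem 1). The theorem covers nonsmooth, nonseparable penalties and the Cox partial likelihood. We then determine how far the uncorrected limit remains valid (Theorem 2).

The proof uses a Kac–Rice lower bound for the density of the estimator augmented by its subgradient. This augmentation appears, for fixed designs, in Zhou (2014). Maillard et al. (2020) and Asgari et al. (2025) apply the Kac–Rice formula to empirical risks on the exponential scale. Here we need it up to a factor $1+o(1)$.

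Section 2 describes the models and the corrected problem, and proves the lemmas. Section 3 contains the main theorem. Section 4 treats the uncorrected limit, and Section 5 discusses what remains open.

## 2 Methodology

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi(\cdot;\Gamma)$ for the $N(0,\Gamma)$ density. Constants $K$ do not depend on $n$. We use two notions of size, both uniform over indices:

- $U\prec a$ means that $\mathbb P(|U|>n^ca)=O(n^{-k})$ for all $c,k>0$.
- $U=O_*(a)$ means that every $L^k$ norm of $U$, $k<\infty$, is $O(a)$.

Subject $i$ has treatment $t_i=\pm1$, and arms are indexed by $a=\pm$. For $r\in\mathbb R^n$, the vector $r_a$ is its restriction to arm $a$, padded with zeros when needed. Likewise $H_{aa}$ is a diagonal block of a matrix $H$. A pair $\kappa=(\kappa_+,\kappa_-)$ acts on $\mathbb R^n$ as $\operatorname{diag}(\kappa_{t_i})$.

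We use the Gaussian Poincaré, Efron–Stein and Hanson–Wright inequalities. We also use Stein's identities (see Bellec and Zhang, 2021): for $g\sim N(0,I)$ and a Lipschitz vector field $F$,

$$\mathbb E\,g^\top F=\mathbb E\operatorname{tr}DF,\qquad \mathbb E(g^\top F-\operatorname{tr}DF)^2=\mathbb E|F|^2+\mathbb E\operatorname{tr}\{(DF)^2\}.\tag{2.1}$$

### 2.2 Penalized regression models

The subjects are i.i.d., and $\mathbb P(t_i=1)\in(0,1)$ is fixed. The biomarkers $x_i\sim N(0,\Sigma)$ are independent of $t_i$. Here $d\ge2$, and $\Sigma$ is any positive definite matrix. The true linear predictor is

$$\psi_i^0=\mu+\tau t_i+x_i^\top(\beta+t_i\gamma).$$

Each model has a convex loss $\ell$ on $\mathbb R^n$ and residuals $M_i$.

1. **Continuous response.** Here $y_i=\psi_i^0+M_i$ with independent $N(0,1)$ errors, and $\ell(\psi)=|y-\psi|^2/2$. Unit variance is a choice of scale.

2. **Binary response.** Here $y_i$ is Bernoulli with mean $(1+e^{-\psi_i^0})^{-1}$, and $M_i$ is $y_i$ minus this mean. The loss is $\ell(\psi)=\sum_i\{\log(1+e^{\psi_i})-y_i\psi_i\}$.

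3. **Time-to-event response.** The cumulative hazard is $e^{\psi_i^0}\Lambda$, where $\Lambda$ is fixed and continuous, and $\mu$ is omitted. Censoring is independent of everything else. It has a fixed law on $[0,y^*]$ with an atom at $y^*$, and $0<\Lambda(y^*)<\infty$. With observed times $Y_i$ and failure indicators $D_i$,
$$\ell(\psi)=\sum_{k:D_k=1}\Big\{\log\sum_{j:Y_j\ge Y_k}e^{\psi_j}-\psi_k\Big\},\qquad M_i=D_i-e^{\psi_i^0}\Lambda(Y_i).$$

In the last two models we assume that $\mu$, $\tau$ and the signal strengths $s_a=|\Sigma^{1/2}(\beta+a\gamma)|$ do not depend on $n$, and that $s_a>0$. Let $\theta$ collect the true parameters. The estimator $\hat\theta$ minimizes the loss plus a closed proper convex penalty $\Omega$, which may depend on $n$. Infinite values of $\Omega$ are allowed, so the model without an intercept is included.

In arm $a$, rotate $\Sigma^{-1/2}x_i$ into $(\zeta_i,G_i)\in\mathbb R\times\mathbb R^{d-1}$ so that $x_i^\top(\beta+a\gamma)=s_a\zeta_i$. Let $X=[Z,G]$, where $Z$ and $G$ have rows

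$$Z_i=(1,\ t_i,\ \zeta_i1_{t_i=1},\ \zeta_i1_{t_i=-1})\quad\text{and}\quad(G_i1_{t_i=1},\ G_i1_{t_i=-1}).$$

The constant column is omitted in the Cox model. Thus $Z$ has $q\le4$ columns and $X$ has $p=q+2(d-1)$ columns. We have $\psi^0=Z\vartheta$ for a fixed vector $\vartheta$. The matrix $G$ has two diagonal blocks $G_a$. They are independent standard Gaussian matrices given the $\sigma$-field $\mathcal F$ generated by $Z$ and the responses.

After the corresponding invertible linear change of coordinates, $\sqrt n(\hat\theta-\theta)$ becomes

$$\hat u=\arg\min_u\{\mathcal L(u)+h(u)\},\qquad \mathcal L(u)=\ell(\psi^0+Xu/\sqrt n).$$

Here $u=(u_0,u_+,u_-)$, and $h$ is the penalty in these coordinates, normalized by $h(0)=0$. In the linear model $\mathcal L$ does not involve $\theta$. There we need no condition on the signal, and in the proofs we may take $\psi^0=Z\vartheta$ with $s_\pm=1$.

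The information matrix per subject is

$$C=C_0\oplus c_+I\oplus c_-I,\qquad c_a=\mathbb E[M_i^21_{t_i=a}]>0,$$

where $C_0\succ0$ is the information matrix of the fixed model with covariates $Z_i$. Put

$$\nu=p+\min_{e\in\partial h(0)}|e|^2,\qquad \epsilon=\sqrt{\nu/n}.$$

Our only condition on the dimension and the penalty, assumed throughout, is

$$\nu=O(n^\varrho)\quad\text{for some }\varrho<1.\tag{2.2}$$

For the penalty (1.1), suppose that $k$ pairs $(\beta_j,\gamma_j)$ are nonzero and that $\lambda_{\min}(\Sigma)$ is bounded away from zero. Then

$$\nu=O\big(d+\{k(\lambda_1+\lambda_3)^2+\lambda_2^2|(\beta,\gamma)|^2\}/n\big).$$

In particular, $\nu=O(d)$ if $\lambda_l=O(\sqrt n)$ and $|(\beta,\gamma)|^2=O(d)$.

Let $\xi\sim N(0,I_n)$ be independent of the data, and regard $\xi_i$ as part of subject $i$. The weights $\omega_i=1+|Z_i|+|\xi_i|+|M_i|+e^{\psi_i^0}$ have all moments, so $\max_i\omega_i\prec1$. Write

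$$r^0=-\nabla\ell(\psi^0),\qquad H^0=\nabla^2\ell(\psi^0),\qquad S^0=Z^\top r^0/\sqrt n.$$

**Lemma 1.** *There is an event $\mathcal G\in\mathcal F$, whose complement has exponentially small probability, on which $\mathcal L$ is almost surely strictly convex and (a) and (b) hold whenever $\|\psi-\psi^0\|_\infty\le1$.*

*(a) If $1\le k\le4$ and $\mathcal I$ is the set $\{i_1,\dots,i_k\}$, then*
$$|\partial_{i_1}\cdots\partial_{i_k}\ell(\psi)|\le Kn^{1-|\mathcal I|}\prod_{i\in\mathcal I}\omega_i.$$

*(b) Resampling a subject $j\notin\mathcal I$, and replacing $\psi_j$ by any value within $1$ of the new $\psi^0_j$, changes this derivative by $\prec n^{-|\mathcal I|}$.*

*(c) Moreover, $\mathbb ES^0=0$ and $S^0\to N(0,C_0)$ weakly. The differences $Z^\top H^0Z/n-C_0$, $\operatorname{tr}H^0_{aa}/n-c_a$ and $|r_a^0|^2/n-c_a$ are $O_*(n^{-1/2})$.*

*Proof.* Let $\mathcal G$ be the event that each arm contains at least $n/K$ subjects. In the Cox model, count only subjects with $Y_i=y^*$ and $\psi^0_i\ge0$, and also require at least one failure. For large $n$ these subjects almost surely identify all $p$ parameters, which gives strict convexity. In the first two models the loss is a sum over subjects, and (a)–(c) are immediate.

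In the Cox model, let $\pi_k$ be the probability vector proportional to $e^{\psi_i}1_{Y_i\ge Y_k}$. On $\mathcal G$ we have $\pi_{ki}\le\min(1,K\omega_i/n)$. A derivative of the $k$th logarithm is a bounded linear combination of products of the $\pi_{ki}$, $i\in\mathcal I$, and each product contains every such index. Summing over failures gives (a). Resampling $j$ alters the term belonging to $j$ and multiplies every other $\pi_{ki}$, $i\ne j$, by $1+O_\prec(1/n)$. This gives (b).

The score $S^0$ is a martingale, and its limit is the classical one of Andersen and Gill (1982). Let $\hat\Lambda$ be the Breslow estimator computed at $\psi^0$. On $\mathcal G$,

$$r_i^0=D_i-e^{\psi_i^0}\hat\Lambda(Y_i),\qquad H_{ii}^0=e^{\psi_i^0}\hat\Lambda(Y_i)+O(\omega_i^2/n),$$

and $Z^\top H^0Z$ is the sum over failures of the $\pi_k$-covariances of $Z$.

If $(U_i,Y_i)$ are i.i.d. and $U_i$ has all moments, then $n^{-1}\sum_iU_i1_{Y_i\ge y}$ differs from its mean by $O_*(n^{-1/2})$ in supremum norm over $y$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The denominators are bounded below on $\mathcal G$. Hence $\hat\Lambda$ and the risk-set covariances may be replaced by their limits at this cost. What remains are i.i.d. averages with the stated means, because $\mathbb E[M_i^2\mid Z_i]=\mathbb E[e^{\psi_i^0}\Lambda(Y_i)\mid Z_i]$. The complement of $\mathcal G$ is negligible, since all the derivatives are bounded by $Kn$. ∎

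### 2.3 The corrected Gaussian problem

Given $m\in\mathbb R^q$ and positive pairs $v,\sigma$, put

$$\tilde C=C_0\oplus v_+I\oplus v_-I,\qquad \tilde B\sim N\big((m,0,0),\ C_0\oplus\sigma_+^2I\oplus\sigma_-^2I\big),$$

$$P(z)=\arg\min_u\{\tfrac12u^\top\tilde Cu-z^\top u+h(u)\}.$$

The map $P$ is Lipschitz, and $z-\tilde CP(z)\in\partial h(P(z))$. Almost everywhere, $J=DP$ is symmetric with $0\preceq J\preceq\tilde C^{-1}$.

The scalars are calibrated through an auxiliary problem on the subjects. For $w\in\mathbb R^q$ and pairs $\alpha,\kappa$, let $\Delta$ and $r$ solve

$$\Delta=Zw/\sqrt n+\alpha\xi+\kappa r,\qquad r=-\nabla\ell(\psi^0+\Delta).\tag{2.3}$$

With $H=\nabla^2\ell(\psi^0+\Delta)$ and $\bar H=H(I+\kappa H)^{-1}$, define

$$S=\frac{Z^\top r}{\sqrt n},\qquad T_a=\frac{\xi_a^\top r_a}{\sqrt n},\qquad R_a=\frac{|r_a|^2}n,\qquad W_a=\frac{\operatorname{tr}\bar H_{aa}}n.$$

We use only the range

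$$|w|=O(\sqrt\nu),\qquad|\alpha|=O(\epsilon),\qquad|\kappa|=O(\epsilon^2).\tag{2.4}$$

For $\kappa\ge0$, equation (2.3) is a proximal equation and has a unique solution. The moments of all these quantities are then at most polynomial in $n$. Events of superpolynomially small probability can therefore be ignored in expectations.

For either sign of $\kappa$, Lemma 1(a) and (2.2) show that, outside such an event, (2.3) is a contraction equation on $\|\Delta\|_\infty\le1$. We use its solution there. This solution is smooth in the parameters and in $\xi$, and it satisfies

$$|\Delta_i|\le K\epsilon\omega_i,\qquad dr=-\bar H\,(Z\,dw/\sqrt n+d\alpha\,\xi+\alpha\,d\xi+d\kappa\,r).\tag{2.5}$$

By Lemma 1(a), the absolute row sums of $H^0$ are $\prec1$, and those of $H-H^0$ and $\bar H-H^0$ are $\prec\epsilon$.

The state evolution equations are as follows. With $u=P(\tilde B)$ and $J=DP(\tilde B)$, set

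$$\bar w=\mathbb Eu_0,\qquad\bar\alpha_a=\mathbb E|u_a|/\sqrt n,\qquad\bar\kappa_a=\mathbb E\operatorname{tr}J_{aa}/n.\tag{2.6}$$

Evaluating (2.3) at $(\bar w,\bar\alpha,\bar\kappa)$, require

$$v_a=\mathbb EW_a,\qquad\sigma_a^2=\mathbb ER_a,\qquad m=\mathbb ES+C_0\bar w.\tag{2.7}$$

This is a two-arm, finite-sample form of the equations in the work cited in Section 1.

**Lemma 2.** *For large $n$, equations (2.6)–(2.7) have a solution with $v_a,\sigma_a^2\in[c_a/2,2c_a]$ and $|m|\le\sqrt\nu$. Every such solution satisfies*
$$|v_a-c_a|+|\sigma_a^2-c_a|=O(\epsilon),\qquad|m|=O(\nu/\sqrt n).$$

*Proof.* We have $P(e)=0$ for $e\in\partial h(0)$. On the stated compact convex set, it follows that $\mathbb E|u|^2=O(\nu)$, so the values (2.6) obey (2.4). By (2.1), $n\bar\kappa_a=\mathbb E\tilde B_a^\top u_a/\sigma_a^2$. Dominated convergence now shows that the right sides of (2.7) are continuous in $(v,\sigma^2,m)$.

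Let $e_i$ be the $i$th coordinate vector. Taylor's formula, Lemma 1(a) and (2.5) give

$$r_i=r_i^0-(H^0\Delta)_i-\tfrac12\nabla^3\ell(\psi^0)[e_i,\Delta,\Delta]+O_*(\epsilon^3),\tag{2.8}$$

where the first three terms are $O_*(1)$, $O_*(\epsilon)$ and $O_*(\epsilon^2)$. Similarly, $\bar H_{ii}=H_{ii}^0+O_*(\epsilon)$. Lemma 1(c) and $\mathbb E[\xi\mid\mathcal F]=0$ then yield

$$\mathbb EW_a=c_a+O(\epsilon),\qquad\mathbb ER_a=c_a+O(\epsilon),\qquad\mathbb ES+C_0\bar w=O(\sqrt n\,\epsilon^2).$$

Since $\sqrt n\,\epsilon^2=\epsilon\sqrt\nu$, the set is mapped into itself. Brouwer's theorem gives a solution. ∎

Fix any such solution. Decompose

$$\xi=\xi^\circ+\sum_ab_a\,r_a^0/|r_a^0|,$$

where $\xi^\circ$ is orthogonal to $r_\pm^0$. The $b_a$ are standard normal and independent of $(\mathcal F,\xi^\circ)$. In the next lemma they are free variables.

**Lemma 3.** *Fix $L$. Uniformly over*
$$|w-\bar w|+\sqrt n|\alpha-\bar\alpha|+n|\kappa-\bar\kappa|/\sqrt\nu+|b_+|+|b_-|\le L,$$
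*we have*
$$S=m+S^0-C_0w+o_p(1),\qquad T_a=\sqrt{c_a}\,b_a-\sqrt n\,v_a\alpha_a+o_p(1),$$
$$R_a=\sigma_a^2+o_p(\nu^{-1/2}),\qquad W_a=v_a+o_p(\nu^{-1/2}).$$
*The first derivatives of the remainders in $(w,b_+,b_-)$ obey the same bounds.*

*Proof.* First take $(w,\alpha,\kappa)=(\bar w,\bar\alpha,\bar\kappa)$ and the random $\xi$. We use two definitions.

- A vector is *stable of size $s$* if its entries are $\prec s$, and resampling subject $j$ changes each entry $i\ne j$ by $\prec s/n$.
- A matrix is *stable* if its $(i,k)$ entry is $\prec n^{1-|\{i,k\}|}$, and resampling $j\notin\{i,k\}$ changes that entry by $\prec n^{-|\{i,k\}|}$.

Separating the summand with index $j$ shows that products of stable matrices are stable. It also shows that a stable matrix maps stable vectors to stable vectors of the same size.

Let primes denote values after resampling $j$. By Lemma 1(a,b),

$$\max_{i\ne j}|r_i'-r_i|\prec n^{-1}+\epsilon^2\max_{i\ne j}|r_i'-r_i|.$$

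Thus $r$ is stable of size $1$, and $\Delta$ is stable of size $\epsilon$. Lemma 1(a,b) next shows that $\nabla^2\ell(\psi^0+s\Delta)$ is stable, uniformly in $s\in[0,1]$. Consequently

$$r-r^0=-\int_0^1\nabla^2\ell(\psi^0+s\Delta)\,\Delta\,ds$$

is stable of size $\epsilon$. The matrix $\bar H=H-H\kappa H+\cdots$ is stable too, because by (2.2) finitely many terms leave a remainder below $n^{-3}$.

By the Efron–Stein inequality, the average of a stable vector of size $s$ has standard deviation at most $sn^{-1/2+o(1)}$. So $R_a$ and $W_a$ have standard deviations at most $n^{-1/2+o(1)}=o(\nu^{-1/2})$. Likewise $S-S^0$ and $T_a-\xi_a^\top r_a^0/\sqrt n$ have standard deviations at most $n^{o(1)}\epsilon=o(1)$. The first three means are given by (2.7). The fourth is $-\sqrt n\,v_a\bar\alpha_a$, by Gaussian integration by parts and (2.5). This proves the four expansions at the central point.

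Now vary the scaled variables $(w,\sqrt n\alpha,n\kappa/\sqrt\nu,b_\pm)$ at unit speed within a bounded set. Work on the event $|r_a^0|^2\ge c_an/2$, whose probability tends to one. Uniformly in the variables and in the coordinates, (2.5) gives

$$\sqrt n\,dr=-H^0\{Z\,dw+d(\sqrt n\alpha)\,\xi\}+O_\prec(\epsilon).$$

Also $\|d\Delta\|_\infty\prec n^{-1/2}$, so $dR_a$ and $dW_a$ are $\prec n^{-1/2}$. Lemma 1(c) and Chebyshev's inequality given $\mathcal F$ show that

$$n^{-1}[Z,\xi_+,\xi_-]^\top H^0[Z,\xi_+,\xi_-]=C_0\oplus\operatorname{diag}(c_+,c_-)+o_p(1).\tag{2.9}$$

Therefore

$$dS=-C_0\,dw+o_p(1),\qquad dT_a=\sqrt{c_a}\,db_a-c_a\,d(\sqrt n\alpha_a)+o_p(1).$$

Integrate from the central point, whose coordinates $b_a$ are tight, and use $v_a\to c_a$. ∎

### 2.4 Lower bounds for a density and a determinant

Define the debiased statistic

$$\hat z=\tilde C\hat u-\nabla\mathcal L(\hat u),$$

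so that $\hat u=P(\hat z)$. When there is no unique minimizer, assign $\hat u$ and $\hat z$ a value outside $\mathbb R^p$. Put

$$F(z)=z-\tilde CP(z)+\nabla\mathcal L(P(z)),\qquad DF=I+(\nabla^2\mathcal L-\tilde C)J.$$

**Lemma 4.** *Let $\mathcal L$ be any random $C^2$ function that is almost surely strictly convex on an event $\mathcal G$. The law of $\hat z$ dominates the measure with density*
$$f_*(z)=\liminf_{l\to\infty}\mathbb E\big[1_{\mathcal G}\,\varphi(F(z);I/l)\,|\det DF(z)|\big].$$

*Proof.* If $F(z)=e$, then $u=P(z)$ minimizes $\mathcal L(u)+h(u)-e^\top u$, and $z=\tilde Cu-\nabla\mathcal L(u)+e$. On $\mathcal G$, the locally Lipschitz map $F$ is therefore injective. Its zero, if there is one, is $\hat z$.

For a continuous compactly supported $\phi\ge0$, the area formula gives

$$\int\phi\,\varphi(F;I/l)\,|\det DF|\,dz=\int_{F(\mathbb R^p)}\phi(F^{-1}(e))\,\varphi(e;I/l)\,de\le\sup\phi.$$

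As $e\to0$, the points $F^{-1}(e)$ in the support of $\phi$ can accumulate only at $\hat z$. The upper limit of the integral is thus at most $\phi(\hat z)$, read as zero if $F$ has no zero. Fatou's lemma and its reverse form give $\int\phi f_*\le\mathbb E\phi(\hat z)$. ∎

**Lemma 5.** *Fix the treatments. Let $J_1\succeq0$ and $H\succeq0$ be deterministic matrices of orders $2(d-1)$ and $n$, with $\|J_1\|=O(1)$ and $\epsilon\|H\|\to0$. Suppose that*
$$\operatorname{tr}(J_1)_{aa}=n\kappa_a+O(\sqrt\nu),\qquad n^{-1}\operatorname{tr}[H(I+\kappa H)^{-1}]_{aa}=v_a+o(\nu^{-1/2}).$$
*Put $Q=I+J_1^{1/2}\{G^\top HG/n-(v_+I\oplus v_-I)\}J_1^{1/2}$. If $Q\succeq I/2$ on events $\mathcal E$ with $\mathbb P(\mathcal E)\to1$, then*
$$\mathbb E[1_{\mathcal E}\det Q]\ge(1-o(1))\det(I+\kappa H)\exp\Big(-n\sum_av_a\kappa_a\Big).$$

*Proof.* Let $g$ be an independent standard Gaussian vector, and put $k_a=|(J_1^{1/2}g)_a|^2$. On $\mathcal E$,

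$$(\det Q)^{-1/2}=\mathbb E_g\,e^{-g^\top(Q-I)g/2}.$$

Restricting this integral to $|g|^2\le L\nu$ retains at least the fraction $1-2/L$, by Markov's inequality under $N(0,Q^{-1})$. Given $g$, the entries of $GJ_1^{1/2}g$ are independent Gaussians with variances $k_{t_i}$. Integrating over $G$ gives

$$(1-2/L)\,\mathbb E[1_{\mathcal E}(\det Q)^{-1/2}]\le\mathbb E\big[1_{|g|^2\le L\nu}\,e^{\Phi(k)/2}\big],$$

where $\Phi(k)=\sum_av_ak_a-\log\det(I+kH/n)$.

By hypothesis, $\nabla\Phi(n\kappa)=o(\nu^{-1/2})$ and $\mathbb Ek=n\kappa+O(\sqrt\nu)$. For $|k|=O(\nu)$ we have $\|\nabla^2\Phi\|\le K\|H\|^2/n=o(1/\nu)$. On the restricted range, therefore,

$$\Phi(k)\le\Phi(n\kappa)+o(1)\,(1+|k-\mathbb Ek|^2/\nu).$$

The Hanson–Wright inequality gives $\mathbb P(|k-\mathbb Ek|>s\sqrt\nu)\le4e^{-s^2/K}$ for $s=O(\sqrt\nu)$, which covers that range. Letting $n$ and then $L$ tend to infinity, we obtain

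$$\mathbb E[1_{\mathcal E}(\det Q)^{-1/2}]\le(1+o(1))\,e^{\Phi(n\kappa)/2}.$$

Finally, Hölder's inequality gives $\mathbb P(\mathcal E)^3\le\mathbb E[1_{\mathcal E}\det Q]\,\big(\mathbb E[1_{\mathcal E}(\det Q)^{-1/2}]\big)^2$. ∎

## 3 Asymptotic properties

Write $d_{\rm TV}$ for the total variation distance between the laws of two random vectors.

**Theorem 1.** *In each of the three models of Section 2.2, let the penalty be closed, proper and convex, and assume (2.2). Choose $(v,\sigma,m)$ as in Lemma 2. Then the estimator exists and is unique with probability tending to one, and $d_{\rm TV}(\hat z,\tilde B)\to0$. Consequently,*

$$d_{\rm TV}\Big(\hat u,\ \arg\min_u\{\tfrac12u^\top\tilde Cu-\tilde B^\top u+h(u)\}\Big)\longrightarrow0.$$

*Proof.* **Step 1: smoothing the first $q$ coordinates.** Fix $\delta\in(0,1)$. Let $A=\delta b_0$, where $b_0\sim N(0,I_q)$ is independent of everything else. Modify the data by replacing $\zeta_i$ with

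$$\zeta_i+Z_i^\top A/(s_{t_i}\sqrt n),$$

and leave the responses unchanged.

In each arm this is a location and scale change of size $O(|A|/\sqrt n)$. The derivative in $\zeta_i$ of the joint log density of a subject is $-\zeta_i+s_{t_i}M_i$, which has all moments. The location and scale informations are therefore finite. For $|A|\le1$, the squared Hellinger distance per subject is at most $K|A|^2/n$. Tensorizing and averaging over $A$ shows that the modification costs at most $K\delta$ in total variation.

We work with the modified data from now on, while $Z$ and $\mathcal F$ keep their original meanings. The modified low-dimensional design is $Z(I+\Xi/\sqrt n)$, where the $q\times q$ matrix $\Xi$ is a fixed linear function of $A$. In the Cox model this holds up to constant columns, which the loss ignores. The modified loss is thus $\mathcal L(w,u_+,u_-)$, where

$$w=u_0+A+\Xi u_0/\sqrt n.\tag{3.1}$$

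It is still almost surely strictly convex on $\mathcal G$. Let $F$ and $f_*$ refer to this loss.

**Step 2: typical points.** For a point $z$, put $u=P(z)$ and $J=DP(z)$, and define

$$\alpha_a=|u_a|/\sqrt n,\qquad\kappa_a=z_a^\top u_a/(n\sigma_a^2).$$

Let $\mathcal Z_L$ consist of the points where $J$ exists, is symmetric, and satisfies $0\preceq J\preceq\tilde C^{-1}$, and where

$$|z_0-m|,\quad|u_0-\bar w|,\quad\sqrt n|\alpha-\bar\alpha|\ \le L,$$

$$\big||z_a|^2-(d-1)\sigma_a^2\big|,\quad n|\kappa-\bar\kappa|,\quad|\operatorname{tr}J_{aa}-n\kappa_a|\ \le L\sqrt\nu.$$

The Poincaré inequality, (2.1) and $\mathbb E|P(\tilde B)|^2=O(\nu)$ give $\mathbb P(\tilde B\notin\mathcal Z_L)\le K/L^2$.

Let $f$ be the density of $\tilde B$. Let $f_\delta$ be the same density with the covariance block $C_0$ replaced by $C_0+\delta^2C_0^2$. We shall prove that

$$f_*(z)\ge(1-o(1))f_\delta(z)\quad\text{uniformly on }\mathcal Z_L.\tag{3.2}$$

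By Lemma 4, the distance for the modified data is at most $\int(f-f_*)_+$. Given (3.2), the upper limit of the distance for the original data is then at most $K/L^2+K\delta$. Letting $L\to\infty$ and $\delta\to0$ proves the theorem.

It remains to prove (3.2) along an arbitrary deterministic sequence $z\in\mathcal Z_L$.

**Step 3: a change of variables.** Choose unit vectors $o_a$ with $u_a=|u_a|o_a$. Decompose $z_a=z_a^\parallel o_a+z_a^\perp$, and decompose $F_a(z)$ in the same way. Put $\eta_a=G_ao_a$. The vector $\eta\in\mathbb R^n$ is standard Gaussian, and the negative gradient of $\ell$ at the predictor belonging to $u$ is

$$r=-\nabla\ell(\psi^0+Zw/\sqrt n+\alpha\eta).$$

Given $(\mathcal F,A,\eta)$, write $\hat r_a=r_a/|r_a|$ and represent

$$G_a=\eta_ao_a^\top+\hat r_ag_a^\top+(I-\hat r_a\hat r_a^\top)\tilde G_a(I-o_ao_a^\top).\tag{3.3}$$

Here $g_a$ is standard Gaussian on $o_a^\perp$, and $\tilde G_a$ is an independent standard Gaussian matrix. The components of $F(z)$ are

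$$\begin{aligned}
F_0&=z_0-C_0u_0-(I+\Xi^\top/\sqrt n)Z^\top r/\sqrt n,\\
F_a^\parallel&=z_a^\parallel-\sqrt n\,v_a\alpha_a-\eta_a^\top r_a/\sqrt n,\\
F_a^\perp&=z_a^\perp-|r_a|\,g_a/\sqrt n.
\end{aligned}\tag{3.4}$$

Put $\rho_a=z_a^\parallel/(\sigma_a^2\sqrt n)$. Then $\rho_a=O(\epsilon)$ and $\kappa_a=\alpha_a\rho_a$. In the integral over $\eta$, substitute

$$\eta=\xi+\rho r.$$

The vector $r$ now solves (2.3). Restrict the integral to an open set on which the contraction argument of Section 2.3 applies. This can only decrease a nonnegative integral.

The map $\xi\mapsto\eta$ is injective, because $\xi=\eta-\rho r$ is a function of $\eta$. Its Jacobian determinant is $\det(I+\kappa H)^{-1}$. We may therefore take $\xi$ to be standard Gaussian, provided we insert the weight

$$\frac{e^\Theta}{\det(I+\kappa H)},\qquad\Theta=\frac{|\xi|^2-|\eta|^2}2=\sum_a\Big(\frac{\rho_a^2|r_a|^2}2-\rho_a\eta_a^\top r_a\Big).$$

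**Step 4: solving $F(z)=0$.** Condition on $(\mathcal F,\xi^\circ,\tilde G)$. The remaining variables, $b=(b_0,b_+,b_-)$ and $g=(g_+,g_-)$, form a standard Gaussian vector of dimension $p$. Lemma 3, (3.1) and (3.4) give

$$F_0=z_0-m-S^0+\delta C_0b_0+o_p(1),$$

$$F_a^\parallel=z_a^\parallel(1-R_a/\sigma_a^2)-T_a-\sqrt n\,v_a\alpha_a=-\sqrt{c_a}\,b_a+o_p(1).$$

Both expansions hold in $C^1$ on bounded sets of $b$. We used here that $|u_0|$, $|S|$ and $|z_a^\parallel|$ are $O_p(\sqrt\nu)$.

Since $S^0$ is tight, with probability tending to one these $q+2$ functions have a common zero $b^*$ satisfying

$$b_0^*=-(\delta C_0)^{-1}(z_0-m-S^0)+o_p(1),\qquad b_a^*=o_p(1).$$

Their absolute Jacobian determinant at $b^*$ is $\det(\delta C_0)\sqrt{c_+c_-}+o_p(1)$. They do not involve $g$ or $\tilde G$. The remaining equations are solved by $g_a^*=z_a^\perp/\sqrt{R_a}$, and the full Jacobian matrix in $(b,g)$ is block triangular.

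In the definition of $f_*$, apply Fatou's lemma and change variables from $(b,g)$ to $F(z)$ near this zero. Since $c_a/\sigma_a^2\to1$, we obtain

$$f_*(z)\ge\mathbb E\bigg[\mathcal R\,\varphi(z_0-m-S^0;\delta^2C_0^2)\ e^\Theta\prod_a\frac{\varphi(z_a^\perp;R_aI)}{\sqrt{2\pi}\,\sigma_a}\cdot\frac{\mathbb E_{\tilde G}|\det DF(z)|}{\det(I+\kappa H)}\bigg].\tag{3.5}$$

Everything is evaluated at $(b^*,g^*)$. The factor $\mathcal R\ge0$ vanishes on the exceptional event and tends to one in probability.

**Step 5: the determinant.** At the zero, $H$, $r$ and $\eta$ are functions of $(\mathcal F,\xi^\circ)$, and $\|H\|\le n^{o(1)}$ with probability tending to one. Gaussian tail bounds, the Hanson–Wright inequality and a net of the unit sphere give

$$\Big\|\tilde G^\top H\tilde G/n-\bigoplus_a(\operatorname{tr}H_{aa}/n)I\Big\|+\big\|\tilde G^\top H[Z,\eta_+,\eta_-]\big\|/n=O_p(\epsilon\|H\|)=o_p(1).$$

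Relation (2.9) remains true with $(H,\eta)$ in place of $(H^0,\xi)$, since the changes have size at most $n^{o(1)}\epsilon$. By (3.3), $G_a$ differs from $\eta_ao_a^\top+\tilde G_a(I-o_ao_a^\top)$ by a matrix of norm $O_p(\sqrt\nu)$.

It follows that both the Hessian of the modified loss and the matrix $C_0\oplus(\tilde G^\top H\tilde G/n)$ are within $o_p(1)$ of $\tilde C$ in operator norm. Their difference has bounded rank. Hence

$$\det DF(z)=(1+o_p(1))\det Q,\qquad\|Q-I\|=o_p(1),$$

where $Q$ is as in Lemma 5, built from $\tilde G$ and the principal submatrix $J_1$ of $J$ on the two arm blocks.

Choose events $\mathcal E$, with probability tending to one, on which both errors are below a deterministic null sequence. Given $(\mathcal F,\xi^\circ)$, the hypotheses of Lemma 5 hold in probability, by the definition of $\mathcal Z_L$ and the estimate for $W_a$ in Lemma 3. Applying Lemma 5 along subsequences gives

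$$\frac{\mathbb E_{\tilde G}|\det DF(z)|}{\det(I+\kappa H)}\ge(1-o_p(1))\exp\Big(-n\sum_av_a\kappa_a\Big).\tag{3.6}$$

**Step 6: cancellation.** Write $R_a=\sigma_a^2(1+\iota_a)$, where $\iota_a=o_p(\nu^{-1/2})$. The equation $F_a^\parallel=0$ gives the exact identity

$$\Theta=\sum_a\Big\{nv_a\kappa_a-\frac{(z_a^\parallel)^2}{2\sigma_a^2}(1-\iota_a)\Big\}.$$

Its first term cancels the exponential in (3.6). Moreover,

$$\log\frac{\varphi(z_a^\perp;R_aI)}{\varphi(z_a^\perp;\sigma_a^2I)}=\frac{\iota_a}2\Big(\frac{|z_a^\perp|^2}{\sigma_a^2}-d+2\Big)+O(\nu\iota_a^2).$$

The terms linear in $\iota_a$ in the last two displays add up to $\iota_a(|z_a|^2/\sigma_a^2-d+2)/2$. This is $o_p(1)$ because $z\in\mathcal Z_L$. Thus (3.5) becomes

$$f_*(z)\ge\prod_a\varphi(z_a;\sigma_a^2I)\cdot\mathbb E\big[\mathcal R'\,\varphi(z_0-m-S^0;\delta^2C_0^2)\big],$$

where $0\le\mathcal R'\le1$ and $\mathcal R'\to1$ in probability. Since $S^0\to N(0,C_0)$ weakly and $|z_0-m|\le L$, the expectation equals $(1+o(1))\,\varphi(z_0-m;C_0+\delta^2C_0^2)$. This is (3.2). ∎

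**Remark 1.** Total variation distance does not increase under measurable maps. Theorem 1 therefore also approximates the joint law of the selected prognostic and predictive sets, their signs and the false discovery proportions. No minimum effect size or irrepresentability condition is needed. With $\Omega=0$, it shows that the whole logistic maximum likelihood estimator and the whole Cox partial likelihood estimator are asymptotically Gaussian in total variation.

**Remark 2.** The theorem fails for $\varrho=1$. Take least squares with $d/n$ tending to a limit in $(0,\mathbb P(t_i=1))$. Given the arm size $n_+$, the vector $\hat u_+/\sqrt n$ has the classical multivariate $t$ law $g/\sqrt{\chi^2_{n_+-d}}$, with $g\sim N(0,I_{d-1})$ independent of the denominator. Hence $\log|\hat u_+|^2$ is asymptotically normal, with variance at least $(1+o(1))\{2/d+2/(n_+-d)\}$. Every choice of $v_+$ and $\sigma_+$ gives variance $(1+o(1))\,2/d$ instead.

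## 4 Range of validity of the fixed-dimension limit

Let $B\sim N(0,C)$, and define

$$V_n(u)=\tfrac12u^\top Cu-B^\top u+h(u),\qquad V(u)=\tfrac12u^\top Cu-B^\top u+h'(0;u),$$

where $h'(0;u)$ is the directional derivative. For the penalty (1.1), $V$ is the Knight–Fu objective of Ma et al. (2019), with $\lambda_l/\sqrt n$ in place of its limit. Their display should be read with a factor $1/2$ in the quadratic term, signed coefficients in the derivative of the group norm, and the linear term contributed by the ridge penalty.

**Lemma 6.** *Let $h_1$ be closed, proper and convex, and let $C_1$ be positive definite. Suppose that, for each $L$ and all large $n$, $h_1=h+j$ on the ball $|u|\le L\sqrt\nu$, where $j$ is $C^2$ and $\nabla j(0)=0$. Suppose also that $\|C_1-C\|+\sup\|\nabla^2j\|=o(\nu^{-1/2})$ on that ball. Then*
$$d_{\rm TV}\big(\arg\min V_n,\ \arg\min\{\tfrac12u^\top C_1u-B^\top u+h_1(u)\}\big)\to0.$$

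*Proof.* Let $P_0$ and $P_1$ map $B$ to the two minimizers. Put $\Gamma(z)=(C_1-C)u+\nabla j(u)$, where $u$ is the projection of $P_0(z)$ onto the ball. The optimality conditions give $P_0(B)=P_1(B+\Gamma(B))$ whenever $|P_0(B)|<L\sqrt\nu$. This event has probability at least $1-K/L^2$.

Both $|\Gamma|$ and the Frobenius norm $\|D\Gamma\|_F$ tend to zero uniformly. In particular, $z\mapsto z+\Gamma(z)$ is a bijection for large $n$. Pass to coordinates in which $B$ is standard Gaussian. By a change of variables and (2.1), the Kullback–Leibler divergence of $B+\Gamma(B)$ from $B$ is

$$\mathbb E\big[\tfrac12|\Gamma|^2+\operatorname{tr}D\Gamma-\log\det(I+D\Gamma)\big]\le\mathbb E\big[|\Gamma|^2+\|D\Gamma\|_F^2\big]\to0.$$

Apply Pinsker's inequality and let $L\to\infty$. ∎

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(a) We have $d_{\rm TV}(\hat u,\arg\min V_n)\to0$ if $\nu=o(n^{2/3})$ in the linear model, or if $\nu=o(n^{1/2})$ in the logistic or Cox model.*

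*(b) Take the penalty (1.1) with $\lambda_l=O(\sqrt n)$, $|(\beta,\gamma)|^2=O(d)$ and $\lambda_{\min}(\Sigma)$ bounded away from zero, so that $\nu=O(d)$. Let $\theta_{\min}$ be the smallest nonzero value among $|(\beta_j,\gamma_j)|$ and $|\gamma_j|$. If $n\theta_{\min}^2/d\to\infty$, then $V$ may replace $V_n$ in (a).*

*(c) Take $\Omega=0$, $\mathbb P(t_i=1)=1/2$, $\tau=0$ and $s_+=s_-$. Then the conditions in (a) are also necessary.*

*Proof.* (a) By Theorem 1, Lemma 6 and the usual bound for the distance between two Gaussian laws, it suffices that

$$|m|+\sqrt\nu\sum_a\big(|v_a-c_a|+|\sigma_a^2-c_a|\big)\to0.\tag{4.1}$$

Lemma 2 bounds the left side by $K\nu/\sqrt n$. In the linear model, $r=(I+\kappa)^{-1}(M-Zw/\sqrt n-\alpha\xi)$, so

$$v_a=\frac{c_a}{1+\bar\kappa_a},\qquad\sigma_a^2=\frac{c_a(1+\bar\alpha_a^2)+\mathbb E[1_{t_i=a}(Z_i^\top\bar w)^2]/n}{(1+\bar\kappa_a)^2},\qquad|m|\le K|\bar\kappa|\,|\bar w|.\tag{4.2}$$

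The left side of (4.1) is then $O(\nu^{3/2}/n)$.

(b) In the original coordinates $u=\sqrt n(\theta'-\theta)$, the difference $h'(0;u)-h(u)$ is smooth for $|u|\le\sqrt n\,\theta_{\min}/2$. Its gradient vanishes at zero. Its Hessian has norm at most $K(\lambda_1/\theta_{\min}+\lambda_2)/n=o(d^{-1/2})$. The lower bound on $\Sigma$ transfers these facts to the coordinates of Section 2.2, and Lemma 6 applies.

(c) Here $P(z)=\tilde C^{-1}z$ and $c_+=c_-=c$. Suppose that the condition in (a) fails, and pass to a subsequence on which the relevant ratio is bounded away from zero. Then $d\to\infty$, and (2.6) and Lemma 2 give

$$\bar\alpha_a^2\sim\bar\kappa_a\sim d/(cn),\qquad\bar w=O(d/\sqrt n).$$

In the linear model, (4.2) shows that each coordinate of $P(\tilde B)_a$ has variance at least $(1+\bar\alpha_a^2)/c$. Under $V_n$ the variance is $1/c$. The squared norm of this block separates the two laws unless $\sqrt d\,\bar\alpha_a^2\to0$, that is, unless $d=o(n^{2/3})$.

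In the other two models it is enough to show that $m\not\to0$. Substituting (2.8) into (2.7) gives

$$\vartheta^\top m=-\frac d{c\sqrt n}\Big\{\frac1n\mathbb E\Big[\psi^{0\top}H^0r^0+\frac12\sum_i\nabla^3\ell(\psi^0)[\psi^0,e_i,e_i]\Big]+o(1)\Big\}.\tag{4.3}$$

In the logistic model the first term has mean zero. The second contributes $\tfrac12\mathbb E[\psi_i^0\varpi'(\psi_i^0)]$, where $\varpi(s)=e^s/(1+e^s)^2$. This is negative, because $s\varpi'(s)<0$ for $s\ne0$.

In the Cox model, the sum of third derivatives is the derivative along $\psi^0$ of $\operatorname{tr}\nabla^2\ell=\sum_{k:D_k=1}(1-|\pi_k|^2)$. It is $O_*(1)$ and contributes nothing. Let $\operatorname{Cov}_y$ denote covariance under the law of a subject weighted by $e^{\psi_i^0}1_{Y_i\ge y}$. The martingale property gives $\mathbb E[M_i\mid Z_i,Y_i\ge y]=-e^{\psi_i^0}\Lambda(y)$. As in Lemma 1(c),

$$\frac1n\mathbb E\,\psi^{0\top}H^0r^0\to-\int\Lambda(y)\operatorname{Cov}_y(\psi_i^0,e^{\psi_i^0})\,\mathbb P(Y_i\in dy,\ D_i=1)<0.$$

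In both models, (4.3) is therefore asymptotic to a positive multiple of $d/\sqrt n$. ∎

**Remark 3.** Lemma 6 also covers the deterministic designs of Ma et al. (2019). With Gaussian errors, their rescaled estimator is exactly the penalized quadratic minimizer with matrix $C_1=X^\top X/n$ and linear term distributed as $N(0,C_1)$. For fixed $d$ and $C_1\to C\succ0$, its total variation distance from $\arg\min V$ thus tends to zero.

## 5 Discussion

For Gaussian biomarkers, the limit law of Ma et al. (2019) extends to binary and time-to-event responses and to growing dimension, and it holds in total variation. In the linear model it first fails at $d\asymp n^{2/3}$, through variance inflation. In the logistic and Cox models it first fails at $d\asymp n^{1/2}$, through a bias along the signal. Equations (2.6)–(2.7) account for these effects at every growth exponent below one.

The results have limits. Gaussianity is used in the decomposition (3.3) and in Lemma 5, and we prove nothing about other random designs. Categorical responses with more than two classes are not treated. Nor is the sparse regime $d\gg n$, in which the case study of Ma et al. lies. In that regime the fluctuations of $R_a$ in Step 6 are no longer negligible.

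## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint.

Bellec, P. C. and Kuchibhotla, A. K. (2019). First order expansion of convex regularized estimators. arXiv:1910.05480.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* 39.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51.

Choudhury, M. and Das, D. (2026). High dimensional Gaussian and bootstrap approximations in generalized linear models. arXiv:2601.09925.

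Gauss, J. and Nagler, T. (2024). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395.

Hejný, I., Wallin, J. and Bogdan, M. (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* 28, 1356–1378.

Ma, C., Deng, W., Ma, S., Liu, R. and Galinsky, K. (2019). Structural modeling using overlapped group penalties for discovering predictive biomarkers for subgroup analysis. arXiv:1904.11648.

Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning*.

Massa, E. and Coolen, A. (2024). Observable asymptotics of regularized Cox regression models with standard Gaussian designs: a statistical mechanics approach. arXiv:2405.13690.

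Salehi, F., Abbasi, E. and Hassibi, B. (2019). The impact of regularization on high-dimensional logistic regression. *NeurIPS* 32.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* 116.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Zhang, X., Zhou, H. and Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* 109.
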